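# Imperfect Provenance without the Logarithm: A Short Proof of the Minimax Rate for Shadow Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner serves one of $N$ actions on each of $T$ requests and may score a second action on $B$ of them. The two scores sometimes come from independent requests, and a tag gives partial evidence of when this has happened. Anonymous (2026) determined the minimax regret of this problem up to a factor $\log(2N)$. We give a short, self-contained proof of their theorem that also removes this factor. For the upper bound, we draw the shadow in proportion to a weight and the served action in proportion to its square. The analysis follows one ratio: the total weight divided by the weight of the best action. For the lower bound, we compare two environments whose observations differ only in the bias of one random sign. One construction covers all parameter values.

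## 1 Introduction

Two actions are easier to compare when they are scored on the same request, because the noise they share drops out of the difference. Thune & Seldin (2018) and Saad & Blanchard (2023) use such differences to obtain regret bounds that bandit feedback cannot provide.

Anonymous (2026) studies what remains of this advantage when second evaluations, called *shadows*, are rationed and unreliably paired. Let $Z$ be the probability, given the observed tag, that the two scores came from independent requests. Their Theorem 1 expresses the minimax regret through the spectrum

$$\mathsf H(s)=\mathbb E\Big[\frac1{s+Z}\Big]. \tag{1}$$

Their upper bound uses exponential weights on importance-weighted differences and loses a logarithm in $N$. Their lower bound estimates the cells of a mixed joint law, separates several parameter regimes, and ends with a reduction between classes. This leaves a natural question:

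*Is there a direct argument that gives the same rate on both sides?*

The main idea is to use two different powers of one weight vector. Suppose the shadow $J$ is drawn in proportion to $w$, and the served action $A$ independently in proportion to $w^2$. For any mean losses $\mu_a$, antisymmetry gives

$$\mathbb E[w_J(\mu_J-\mu_A)]\ \propto\ \sum_{a,j}w_a^2w_j^2(\mu_j-\mu_a)=0. \tag{2}$$

A linear update of the shadow's weight therefore conserves total weight in expectation. Meanwhile, the best action gains weight in expectation whenever a worse action is served.

### 1.1 Overview of Our Results

**A characterization up to constants.** Theorem 1 contains the main theorem of Anonymous (2026), under the same assumptions and budget conventions. Its two bounds differ by a numerical factor.

**A ratio inequality.** Lemma 1 turns (2) into a regret bound by one algebraic identity. The update changes a single coordinate and never divides by a sampling probability.

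**A single hard family.** Our hard scores are independent given a common sign. Resampling only shrinks their dependence on that sign, so one calculation handles clean pairs, contaminated pairs, and single scores.

**Related work.** Appendix A.2 compares the two proofs and credits the ideas we reuse.

## 2 Settings and Preliminaries

We use the model of Anonymous (2026). Fix integers $N\ge2$ and $T\ge1$ and a budget $B\in[0,T]$. Requests carry i.i.d. loss vectors $Y\in[0,1]^N$ with law $P$, whose one- and two-coordinate marginals are $P_a$ and $P_{ab}$. Put

$$\mu_a=\mathbb EY_a,\qquad \Delta_a=\mu_a-\min_b\mu_b,\qquad q_{ab}=\mathbb E(Y_a-Y_b)^2.$$

On request $t$, a policy uses past observations and private randomness to serve an action $A_t$ and, optionally, to shadow a different action. Without a shadow, it sees only the served loss. Section 4.1 specifies the feedback with a shadow. The regret is $R_T=\mathbb E\sum_{t\le T}\Delta_{A_t}$.

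**Definition 1.** Let $\gamma\in[1,2]$, $v\ge1$, $\nu\in[0,1]$, and $S(x)=\min\{1,vx^{2-\gamma}+\nu\}$, with $0^0=1$. The class $\mathcal V_\gamma(v,\nu)$ consists of the laws having an optimal action $a_*$ with $q_{aa_*}\le S(\Delta_a)$ for every $a$.

The truncation at $1$ does not change the class, since $q_{ab}\le1$. The function $S$ is nondecreasing, $S(x)/x$ is nonincreasing, and $S(1)=1$. Hence, for $x\in[0,1]$ and $y\in(0,1]$,

$$y\le S(y)\le1,\qquad S(x)\le S(y)\max\{1,x/y\}. \tag{3}$$

## 3 Learning with Paired Feedback

**The square rule.** Start with $w_1=\dots=w_N=1$. In each round, draw $A$ and $J$ independently with

$$\mathbb P(A=a)=\frac{w_a^2}{\sum_bw_b^2},\qquad \mathbb P(J=j)=\frac{w_j}{\sum_bw_b}.$$

Serve $A$. If $J\ne A$, shadow $J$ and compute a comparison statistic $X$. If $J=A$, use no shadow and set $X=0$. Then update

$$w_J\leftarrow w_J(1-X).$$

**Lemma 1 (Ratio inequality).** *Fix positive weights. Suppose that $|X|\le1/2$ and $\mathbb E[X\mid A,J]=\eta(\mu_J-\mu_A)$ for a constant $\eta$. Let $\Phi$ and $\Phi'$ be the values of $\sum_bw_b/w_{a_*}$ before and after the update. Then*

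$$\mathbb E\Phi'\le\Phi+\mathbb E[X+2X^2\mid J=a_*].$$

The ratio starts at $N$ and stays positive. Its drift is bounded using only comparisons with $a_*$, which are the ones Definition 1 controls.

When shadows are too scarce or too noisy to help, we use the classical bandit rate (Audibert & Bubeck, 2009).

**Lemma 2 (Production-only learning).** *Some policy uses no shadows and has $R_T\le3\sqrt{NT}$ for every $P$.*

Appendix B proves both lemmas.

## 4 Learning with Imperfect Provenance

### 4.1 Channel and Spectrum

A channel consists of a tag distribution and a measurable map $\zeta$ from tags to $[0,1]$. Neither depends on $P$ or on the actions. After a pair $(a,b)$ is chosen, a fresh tag $C$ is drawn independently of the past. Set $Z=\zeta(C)$. The learner sees $C$ and scores $(\widetilde Y_a,\widetilde Y_b)$ with conditional law

$$(1-Z)P_{ab}+Z\,(P_a\otimes P_b). \tag{4}$$

Both components have the same marginals, and differences are bounded by $1$. Therefore

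$$\mathbb E[\widetilde Y_b-\widetilde Y_a\mid C]=\mu_b-\mu_a,\qquad \mathbb E[(\widetilde Y_b-\widetilde Y_a)^2\mid C]\le q_{ab}+Z. \tag{5}$$

With $\mathsf H$ from (1), define $\mathsf J(0)=0$ and

$$\mathsf J(x)=x^2\,\mathsf H(S(x)),\qquad e(u)=\sup\{x\in[0,1]:\mathsf J(x)\le u\}.$$

By (3), $0<\mathsf J(x)\le x$ and $\mathsf J(x)\ge(x/y)\mathsf J(y)$ whenever $0<y\le x\le1$. Thus $\mathsf J$ is increasing and continuous at $0$. It is continuous elsewhere by dominated convergence. For $u>0$ it follows that

$$e(u)>0,\qquad \mathsf J(e(u))\le u,\quad\text{with equality if }e(u)<1. \tag{6}$$

We read $N/0$ as $\infty$. Since $\mathsf J\le1$, replacing $B$ by $B\vee1$ would not change $e(N/B)$.

### 4.2 The Policy

Let $\varepsilon=e(N/B)$, $s=S(\varepsilon)$, and $m=\lfloor B\rfloor$. When $\varepsilon<1$, run the square rule on the first $m$ requests with

$$X=\frac{\varepsilon}{4}\cdot\frac{\widetilde Y_J-\widetilde Y_A}{s+Z}. \tag{7}$$

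On each later request, serve a uniformly random entry of $(A_1,\dots,A_m)$ without a shadow. The factor $1/(s+Z)$ and this replay step are taken from Anonymous (2026).

### 4.3 Minimax Guarantee

Let $\mathfrak R_{\rm ch}$ be the minimax value of $R_T$ over $\mathcal V_\gamma(v,\nu)$. Policies may know $N,T,B$, the channel, and $(\gamma,v,\nu)$. They must use at most $B$ shadows in expectation under every law in the class.

**Theorem 1.** *For every channel and all $N\ge2$, $T\ge1$, $B\in[0,T]$, $\gamma\in[1,2]$, $v\ge1$, and $\nu\in[0,1]$,*

$$2^{-12}\,T\varepsilon_\star\ \le\ \mathfrak R_{\rm ch}\ \le\ 17\,T\varepsilon_\star,\qquad \varepsilon_\star=\min\big\{1,\sqrt{N/T},\,e(N/B)\big\}.$$

*The upper bound is achieved with at most $\lfloor B\rfloor$ shadows on every sample path.*

Appendix C gives the proof. The lower bound is inequality (10) of Anonymous (2026). The upper bound implies their inequality (11), because $e(N/B)\le e(N\log(2N)/B)$.

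### 4.4 A Consequence

The improvement is visible even with perfect pairing. For $Z=0$, $\gamma=1$, and $\nu=0$, we have $\mathsf J(x)=\max\{x^2,x/v\}$, so

$$\mathfrak R_{\rm ch}\asymp\min\{T,\sqrt{NT},\,vNT/B\}.$$

When $B=T\ge v^2N$, the minimax regret is $\Theta(vN)$. For large $T$, the earlier bounds placed it between the orders $vN$ and $vN\log(2N)$.

## 5 Conclusion

The spectrum determines the minimax regret of shadow evaluation up to universal constants. The upper bound rests on the cancellation (2), and the lower bound on the divergence between two biased signs. Like the theorem it strengthens, our result assumes a known channel and class. We do not address the logarithms in the separate adaptive and order-only guarantees of Anonymous (2026).

## References

Jacob Abernethy, Chansoo Lee, and Ambuj Tewari. Fighting bandits with a new kind of smoothness. In *NeurIPS*, 2015.

Anonymous. The decision value of imperfect provenance: A minimax characterization for shadow evaluation. Submission to ICLR 2027, 2026.

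Jean-Yves Audibert and Sébastien Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

Orly Avner, Shie Mannor, and Ohad Shamir. Decoupling exploration and exploitation in multi-armed bandits. In *ICML*, 2012.

Nicolò Cesa-Bianchi, Yishay Mansour, and Gilles Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66:321–352, 2007.

Denis Denisov and Neil Walton. Regret analysis of a Markov policy gradient algorithm for multi-arm bandits. arXiv:2007.10229, 2020.

Wouter M. Koolen, Peter Grünwald, and Tim van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. In *NeurIPS*, 2016.

Tor Lattimore and Csaba Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

Chloé Rouyer and Yevgeny Seldin. Tsallis-INF for decoupled exploration and exploitation in multi-armed bandits. In *COLT*, 2020.

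El Mehdi Saad and Gilles Blanchard. Constant regret for sequence prediction with limited advice. In *ALT*, 2023.

Tobias Sommer Thune and Yevgeny Seldin. Adaptation to easy data in prediction with limited advice. In *NeurIPS*, 2018.

Julian Zimmert and Teodor V. Marinov. Incentive-compatible bandits: Importance weighting no more. arXiv:2405.06480, 2024.

# Appendix

## A Supplement to Section 1: Roadmap and related work

### A.1 Proof roadmap

Appendix B proves the two lemmas, C.1 deduces the upper bound, and C.2 proves the lower bound.

The only results we import are four textbook properties of relative entropy:

- The chain rule: the divergence of joint laws is the sum of the expected conditional divergences, with expectations under the first law.
- Data processing: discarding a variable cannot increase divergence.
- Pinsker's inequality: $\mathrm{TV}\le\sqrt{D_{\rm KL}/2}$.
- The bound $D_{\rm KL}\le\chi^2$.

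For laws $\pi_x,\pi_y$ on $\{-1,1\}$ with means $x$ and $y\in(-1,1)$, the last bound gives

$$D_{\rm KL}(\pi_x\|\pi_y)\le\frac{(x-y)^2}{1-y^2}\le\frac{(x-y)^2}{1-|y|}. \tag{8}$$

### A.2 Related work and proof-level comparison

**The original proof.** The only earlier proof we know is that of Anonymous (2026, Appendices D.2 and D.5, with their supporting results). The steps compare as follows.

| Step | Original proof | This proof |
|---|---|---|
| Paired learner | Second-order exponential weights with importance weighting | One linear update and one ratio |
| Extracting regret | Jensen's inequality and an implicit bound involving $R_m^{2-\gamma}$ | A telescoping sum |
| Production-only rate | Cited | Proved in B.2 |
| Information in a pair | Cell estimates for the clean and product laws | One biased sign |
| Truncated noise scale | A separate case in each bound | No separate case |
| $N=2$ | A separate testing argument | No separate case |
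| $1\le v<8$ | Reduction from $v=8$ | No separate case |
| Gap between the bounds | $\log(2N)$ inside $e$ | A constant |

Besides its weighting and replay, we keep three ideas from its lower bound: a reference law inside the class, a small score range, and separate counts of single and paired observations. The two-environment test is standard (Lattimore & Szepesvári, 2020, Chapter 15).

**Learning from differences.** Thune & Seldin (2018) use the served loss as a baseline and bound regret by the comparator's second moment. Lemma 1 gives a bound of that type without their $\log N$. Replacing a Bernstein condition by a linear upper bound, as we do through (3), is a familiar step in fast-rate analysis (Koolen et al., 2016).

**Linear updates and reciprocal potentials.** The factor $1-X$ is the Prod update of Cesa-Bianchi et al. (2007). The closest algorithm we know is LB-Prod (Zimmert & Marinov, 2024). It avoids importance weights by normalizing with squared probabilities, and its log-barrier analysis gives bandit regret $O(\sqrt{NT\log T})$. Denisov & Walton (2020, Proposition 1) use the reciprocal of the optimal arm's probability as a Lyapunov function to bound return times. In our rule the squared weights select the served action, so the drift of the reciprocal measures regret directly.

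**Decoupled sampling.** Avner et al. (2012) explore in proportion to the square roots of the playing probabilities. Rouyer & Seldin (2020) develop related power rules for Tsallis entropy.

## B Supplement to Section 3: The two learning lemmas

### B.1 Proof of Lemma 1

If $J\ne a_*$, only the numerator of $\Phi$ changes, by $-w_JX$. If $J=a_*$, then $\Phi'-1=(\Phi-1)/(1-X)$. Using $\frac1{1-X}=1+X+\frac{X^2}{1-X}$, we obtain in both cases

$$\Phi'-\Phi=-\frac{w_JX}{w_{a_*}}+\mathbf 1\{J=a_*\}\Big(\Phi X+(\Phi-1)\frac{X^2}{1-X}\Big).$$

The first term has mean zero by (2). The expression in parentheses is at most $\Phi(X+2X^2)$, and $\mathbb P(J=a_*)=1/\Phi$. Taking expectations proves the lemma. ∎

### B.2 Proof of Lemma 2

This is the implicitly normalized forecaster of Audibert & Bubeck (2009), analyzed through its potential as in Abernethy et al. (2015). We include the argument for completeness.

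For $L\in[0,\infty)^N$, let

$$\Psi(L)=\min_{c>-\min_aL_a}\Big\{c+\sum_a\frac1{L_a+c}\Big\},\qquad\text{so that}\qquad -L_{a_*}\le\Psi(L)\le\Psi(0)=2\sqrt N.$$

The objective diverges at both ends of its domain. At the minimizer its derivative vanishes, so the numbers $p_a=(L_a+c)^{-2}$ sum to one.

Set $\eta=T^{-1/2}$ and start from $L=0$. In each round, serve $A\sim p$ and add $\eta Y_A/p_A$ to $L_A$. The old $c$ remains feasible, and $\frac1{x+y}-\frac1x\le-\frac y{x^2}+\frac{y^2}{x^3}$ for $x>0$ and $y\ge0$. Hence $\Psi$ increases by at most $-\eta Y_A+\eta^2p_A^{-1/2}$.

The conditional mean of $p_A^{-1/2}$ is $\sum_a\sqrt{p_a}\le\sqrt N$, and the final $L_{a_*}$ has mean $\eta T\mu_{a_*}$. Summing over rounds gives

$$-\eta T\mu_{a_*}\le2\sqrt N-\eta\,\mathbb E\sum_{t\le T}\mu_{A_t}+\eta^2T\sqrt N,$$

which is $R_T\le3\sqrt{NT}$. ∎

## C Supplement to Section 4: Proof of Theorem 1

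### C.1 The upper bound

Every policy has $R_T\le T$, and Lemma 2 gives $3\sqrt{NT}$ without shadows. The learner can choose its policy before play. It therefore suffices to show that the policy of Section 4.2 has $R_T\le17T\varepsilon$ when $\varepsilon=e(N/B)<1$.

Put $h=\mathsf H(s)$. By (6), $N/B=\varepsilon^2h\le1$. In particular $B\ge2$, so $m\ge B/2$. The policy uses at most $m$ shadows on every path.

Condition on the history before one of the first $m$ rounds. Since $s\ge\varepsilon$, the statistic (7) satisfies $|X|\le1/4$. By (5),

$$\mathbb E[X\mid A,J]=\frac{\varepsilon h}4(\mu_J-\mu_A).$$

Definition 1 and (3) give $q_{aa_*}+Z\le(1+\Delta_a/\varepsilon)(s+Z)$. Using (5) again,

$$\mathbb E[X^2\mid A=a,J=a_*]\le\frac{\varepsilon^2}{16}\,\mathbb E\frac{q_{aa_*}+Z}{(s+Z)^2}\le\frac{\varepsilon h}{16}(\varepsilon+\Delta_a).$$

Both displays also hold when $J=A$, where $X=0$. Since $A$ and $J$ are independent, Lemma 1 yields

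$$\mathbb E\Phi'-\Phi\le\frac{\varepsilon h}{8}\,(\varepsilon-\mathbb E\Delta_A).$$

Average over histories and sum over the $m$ rounds. As $\Phi$ starts at $N$ and stays positive,

$$R_m\le m\varepsilon+\frac{8N}{\varepsilon h}=(m+8B)\varepsilon\le17m\varepsilon.$$

Each replay round has expected regret $R_m/m$, so $R_T\le17T\varepsilon$. ∎

### C.2 The lower bound

Now put $\varepsilon=\varepsilon_\star$, $s=S(\varepsilon)$, $h=\mathsf H(s)$, and $\tau=\varepsilon/16$. By (3), (6), and the monotonicity of $\mathsf J$,

$$0<2\tau\le s/8,\qquad T\varepsilon^2\le N,\qquad B\varepsilon^2h\le N. \tag{9}$$

**The environments.** For $\theta\in[0,2\tau]^N$, draw a fair sign $\sigma$. Given $\sigma$, draw independent signs $\xi_1,\dots,\xi_N\in\{-1,1\}$ and define losses by

$$\mathbb E[\xi_a\mid\sigma]=(1-s)\sigma-\theta_a,\qquad Y_a=\frac{1+\xi_a}{64}.$$

These conditional means lie in $[-1,1]$ by (9). The law $P^1$ has $\theta_1=\tau$ and all other coordinates of $\theta$ equal to zero. For $j\ge2$, the law $P^j$ differs from $P^1$ only in having $\theta_j=2\tau$.

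Since $\mu_a=(1-\theta_a)/64$, action $i$ is optimal under $P^i$, and every $a\ne i$ has $\Delta_a\ge\varepsilon/1024$. Also $\mathbb E\xi_a\xi_i=(1-s)^2+\theta_a\theta_i\ge1-2s$. Hence

$$q_{ai}=\frac{2-2\,\mathbb E\xi_a\xi_i}{64^2}\le\frac{S(\varepsilon)}{1024}\le S(\Delta_a),$$

where the last step is (3). All $N$ laws therefore belong to $\mathcal V_\gamma(v,\nu)$.

**Information in one round.** Fix $j\ge2$. An observation that omits $j$ has the same law under $P^1$ and $P^j$.

Consider a pair $\{a,j\}$ and a tag with $Z=z$. Whichever action is served, the law (4) can be generated by replacing $\xi_j$ with an independent copy with probability $z$. Reveal $\sigma$ as well, which cannot decrease the divergence. The pair $(\sigma,\xi_a)$ has the same law in both environments. Given this pair, the returned sign of action $j$ has mean

$$x=(1-z)(1-s)\sigma\quad\text{under }P^1,\qquad y=x-2\tau\quad\text{under }P^j.$$

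We have $1-|y|\ge\max\{s,z\}-2\tau\ge(s+z)/4$. By (8), the divergence is at most

$$\frac{16\tau^2}{s+z}=\frac{\varepsilon^2}{16(s+z)}.$$

The tag law is the same in both environments, so a tagged pair containing $j$ contributes at most $\varepsilon^2h/16$. A single score of $j$ is a marginal of the case $z=1$, and contributes at most $\varepsilon^2/16$.

**From information to regret.** Fix an admissible policy, and let $\mathbb P_i$ be the law of its transcript under $P^i$. Its action choices contribute nothing to the chain rule. A single score involves at most one $j\ge2$, and a pair at most two. Since $P^1$ is in the class, the expected number of pairs under $\mathbb P_1$ is at most $B$. The chain rule and (9) give

$$\sum_{j=2}^ND_{\rm KL}(\mathbb P_1\|\mathbb P_j)\le\frac{\varepsilon^2}{16}(T+2Bh)\le\frac{3N}{16}\le\frac{N-1}2.$$

Some $j\ge2$ thus has divergence at most $1/2$, and Pinsker's inequality gives $\mathrm{TV}(\mathbb P_1,\mathbb P_j)\le1/2$. For this $j$,

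$$R_T(P^1)+R_T(P^j)\ge\frac{\varepsilon}{1024}\sum_{t=1}^T\big[\mathbb P_1(A_t\ne1)+\mathbb P_j(A_t=1)\big]\ge\frac{T\varepsilon}{2048}.$$

One of the two regrets is at least $2^{-12}\,T\varepsilon_\star$. ∎
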